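# Sharp bounds on the cost of ignoring recourse in the metric vehicle routing problem with stochastic demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the vehicle routing problem with stochastic demands, routes are often chosen by length alone, without regard to the cost of recovering from failures. We study how much is lost by doing so, for metric costs, a fixed number of routes and detour-to-depot recourse. If each route fails at most $t$ times, Fukasawa, Ota and Wan bound the loss by a factor of $t+1$ under expected capacity constraints, and by $1+t\epsilon$ under chance constraints with tolerance $\epsilon$. They prove tightness for $t=1$. We determine both worst-case ratios for every $t$ and $\epsilon$: they are $2$ and $\min\{1+t\epsilon,\,2+\epsilon\}$, respectively. We then consider chance constraints with independent demands. For every $t\ge2$, and also with no limit on the number of failures, the worst-case ratio is $1+\epsilon+\epsilon^{3/2}/(6\sqrt3)+O(\epsilon^{5/3})$ as $\epsilon\to0$. All lower bounds hold in the Euclidean plane.

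*Keywords:* Routing, Stochastic programming, Chance constraints, Worst-case analysis

## 1. Introduction

The Capacitated Vehicle Routing Problem (CVRP), which goes back to Dantzig & Ramser (1959), asks for cheapest routes serving customers whose demands are known. In the Vehicle Routing Problem with Stochastic Demands (VRPSD), routes are fixed before the demands are observed. A route may then *fail*, that is, exceed the vehicle capacity. Under the *detour-to-depot* policy, each failure is repaired by a round trip to the depot.

The two-stage model (2S-VRPSD) keeps the CVRP constraints on expected demands and adds the expected cost of these trips to the objective (Gendreau et al. (1995)). The chance-constraint model (CC-VRPSD) minimizes length alone, but allows each route to fail with probability at most $\epsilon$ (Dinh et al. (2018)). Fukasawa et al. (2022) introduced a combined model (2SCC-VRPSD), which has the objective of the former and the constraints of the latter.

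Fukasawa et al. (2022) also bounded the loss from leaving recourse out of the objective. Suppose that costs are metric and that each route of a shortest feasible solution fails at most $t$ times. Their Theorem 2 shows that an optimal CVRP solution is within a factor $t+1$ of the 2S-VRPSD optimum. Their Theorem 5 gives the factor $1+t\epsilon$ for CC-VRPSD against 2SCC-VRPSD. They prove both factors tight when $t=1$. To our knowledge, these are the best published bounds for the two comparisons. Both grow linearly with $t$, a parameter that neither model controls.

Other worst-case studies address different comparisons. Bertazzi & Secomandi (2020) bound the benefit of preventive restocking. Hoogendoorn & Spliet (2025) examine the cost of imposing expected capacity constraints or a fixed number of routes, and Legault et al. (2025) bound the first of these costs asymptotically. Gupta et al. (2012) and Zhao & Xiao (2026) give approximation algorithms based on the radial lower bound of Haimovich & Rinnooy Kan (1985). Those algorithms choose their own tour and initial load, whereas here both are prescribed by the model.

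In this paper we work in the setting of Fukasawa et al. (2022) and obtain the following worst-case ratios.

| Comparison | Previous upper bound | Worst-case ratio |
|---|---|---|
| CVRP against 2S-VRPSD | $t+1$ | $2$ (Theorem 5) |
| CC-VRPSD against 2SCC-VRPSD | $1+t\epsilon$ | $\min\{1+t\epsilon,\,2+\epsilon\}$ (Theorem 6) |
| The same, with independent demands, $t\ge2$ and $\epsilon\to0$ | $1+t\epsilon$ | $1+\epsilon+\frac{\epsilon^{3/2}}{6\sqrt3}+O(\epsilon^{5/3})$ (Theorem 7) |

All three rows include $t=\infty$. The first is elementary, and the other two are our main results. The second shows that $1+t\epsilon$ is tight precisely when $t\le1+1/\epsilon$, and that further failures do not increase the ratio. The third shows that, under independence, repeated failures have no first-order effect, and it identifies their leading contribution. Sections 3 and 4 treat general and independent demands, respectively.

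## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, $u^+=\max\{u,0\}$, and $g(U)=\sum_{i\in U}g_i$ for a vector $g$. An instance has a depot $0$, a customer set $V_+$, a capacity $C$ and a number of vehicles $k$. The costs $c$ are positive and symmetric, and satisfy the triangle inequality. The demand vector $d$ is nonnegative and random, with finitely many scenarios $d^s$ and mean $\bar d$.

A *route* $R=(v_1,\dots,v_\ell)$, with $\ell\ge1$, starts at the depot, visits the listed customers and returns. Its length is $c(R)$, and we also use $R$ for its set of customers. A *plan* $x$ consists of $k$ routes that partition $V_+$. Its *first-stage cost* $c^Tx$ is their total length.

A failure at customer $i$ costs $w_i:=2c_{0i}$. By the triangle inequality, $w_i\le c(R)$ for $i\in R$. Let $F(u)=(\lceil u\rceil-1)^+$, the number of positive integers smaller than $u$. In scenario $s$, route $R$ fails $F(d^s(R)/C)$ times. When it is traversed in the direction $\vec R=(v_1,\dots,v_\ell)$, its recourse cost is
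$$
Q(\vec R,s)=\sum_{j\in[\ell]}w_{v_j}\bigl(F(U_j)-F(U_{j-1})\bigr),\qquad U_j=\frac1C\sum_{i\in[j]}d^s(v_i).
$$
Let $Q(R)$ be the smaller of the expected recourse costs in the two directions, and let $Q(x)$ be the sum of $Q(R)$ over the routes of $x$. The *total cost* is $z(x)=c^Tx+Q(x)$.

Let $\mathcal X$ be the set of plans whose routes satisfy $\bar d(R)\le C$. For $\epsilon\in(0,1)$, call a route *chance-feasible* if $\mathsf P(d(R)>C)\le\epsilon$, and let $\mathcal X_{\rm CC}$ be the set of plans made of such routes. CVRP and 2S-VRPSD minimize $c^Tx$ and $z(x)$, respectively, over $\mathcal X$. CC-VRPSD and 2SCC-VRPSD do the same over $\mathcal X_{\rm CC}$.

For $t\in\{1,2,\dots\}\cup\{\infty\}$, define
$$
\rho_{\rm CC}(t,\epsilon)=\sup\frac{z(\bar x)}{\min\{z(y):y\in\mathcal X_{\rm CC}\}}.
$$
The supremum ranges over all feasible instances and all minimizers $\bar x$ of $c^Tx$ over $\mathcal X_{\rm CC}$ whose routes each fail at most $t$ times in every scenario. Define $\rho_{\rm D}(t)$ in the same way with $\mathcal X$. Finally, $\rho_{\rm ind}(t,\epsilon)$ is the restriction of $\rho_{\rm CC}(t,\epsilon)$ to instances with mutually independent demands.

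## 3. Bounds for general demands

We begin with the upper bounds. The *radial cost* of a route in scenario $s$ is
$$\operatorname{rad}(R,s)=\frac1C\sum_{i\in R}w_id_i^s.$$
The next lemma is a form of the classical estimates of Haimovich & Rinnooy Kan (1985); see also Lemma 8 of Zhao & Xiao (2026).

**Lemma 1.** *For every directed route and every scenario, $|Q(\vec R,s)-\operatorname{rad}(R,s)|\le c(R)$.*

*Proof.* For $u\ge0$, split the customers with $w_i>u$ into maximal blocks of consecutive customers, and let $b(u)$ be the number of blocks. With $v_0=v_{\ell+1}=0$ and $w_0=0$, the triangle inequality gives
$$
\int_0^\infty b(u)\,du=\frac12\sum_{j=0}^{\ell}|w_{v_j}-w_{v_{j+1}}|\le c(R).
$$
Since $F(a)-a\in[-1,0]$ for all $a\ge0$, the number of failures inside a block differs by at most one from its demand divided by $C$. Sum over the blocks and integrate over $u$. □

**Theorem 2.** *Let $x$ and $y$ be plans with $c^Tx\le c^Ty$. Suppose that each route $R$ of $x$ fails with probability at most $\epsilon\in(0,1]$, fails at most $t$ times in each scenario, and has $\bar d(R)\le fC$. Here $t$ and $f$ may be infinite. Then*
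$$
z(x)\le\bigl(1+\min\{t\epsilon,\ f,\ 1+\epsilon\}\bigr)\,z(y).
$$

*Proof.* The expected number of failures of a route of $x$ is at most $t\epsilon$, as observed by Fukasawa et al. (2022). It is also at most $f$, because $F(u)\le u$. Each failure costs at most the length of the route, so $Q(x)\le\min\{t\epsilon,f\}\,c^Tx$. Since $c^Tx\le z(y)$, this gives the first two bounds.

The expected radial cost $L=\sum_{i\in V_+}w_i\bar d_i/C$ is the same for all plans. Lemma 1, applied to $y$, gives $L\le z(y)$. A route that does not fail has no recourse cost, so Lemma 1 also gives
$$
Q(\vec R,s)\le\operatorname{rad}(R,s)+c(R)\,\mathsf I(d^s(R)>C).
$$
Hence $z(x)\le(1+\epsilon)c^Tx+L\le(2+\epsilon)z(y)$. □

In particular, taking $\epsilon=1$ shows that ignoring recourse loses a factor of at most $3$ over any feasible region.

For the lower bounds, we add a second ring of customers to the circle graphs of Fukasawa et al. (2022).

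**Definition 3.** Let $\bar x$ be a plan on a set of customers labelled *outer* or *inner*. Suppose that each route either has only outer customers, or consists of at least two outer customers with one inner customer at each end. For small $\delta>0$, the *two-circle graph* of $\bar x$ is the following Euclidean graph.

- The depot is at the origin.
- The outer customers lie on the circle of radius $1/2$, route after route and in route order. Successive ones are separated by an angle $\delta$ within a route and $2\delta$ between routes.
- Each inner customer lies at distance $\delta$ from the depot, on the radius leading to its outer neighbour in $\bar x$.

**Lemma 4.** *For small enough $\delta$, the plan $\bar x$ is the unique minimizer of $c^Tx$ among the plans in which every route visits an outer customer.*

*Proof.* Let there be $N$ outer customers, and let $\sigma$ be the length of a chord of angle $\delta$. Then $c^T\bar x=k+(N-k)\sigma$.

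Take a plan $y$ as in the statement and shortcut its inner customers. The result uses $2k$ radii and $N-k$ distinct chords, so it costs at least $c^T\bar x$. If $c^Ty\le c^T\bar x$, all these chords have length $\sigma$, and hence they are exactly the chords of $\bar x$. Moreover, the shortcutting saved nothing, so each inner customer lies on the segment that bypassed it. For small $\delta$, this segment can only be the radius on which the customer was placed. Thus $y=\bar x$. □

As $\delta\to0$, the length of any route whose outer customers form a single nonempty block tends to $1$. A failure costs $1$ at an outer customer and $2\delta$ at an inner one. If integer costs are required, one can multiply all distances by a large number and round up. This preserves the triangle inequality and the conclusion of Lemma 4, and changes the ratios arbitrarily little.

For $t=1$, the lower bounds in the next theorem were obtained by Fukasawa et al. (2022) with correlated demands. Independent demands turn out to suffice.

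**Theorem 5.** *For every $t\ge1$, $\rho_{\rm D}(t)=2$, even if demands are required to be independent. Also, $\rho_{\rm CC}(1,\epsilon)=\rho_{\rm ind}(1,\epsilon)=1+\epsilon$.*

*Proof.* The upper bounds follow from Theorem 2. For the lower bounds, let $C=n$ and $k=n+1$. Use the two-circle graph of the plan $\bar x$ with routes $(a_i,b_i)$, $i\in[n]$, and $(v_*)$, where all customers are outer. Independently, each $a_i$ has demand $C$ with probability $p$ and demand $0$ otherwise. Each $b_i$ has demand $1$, and $v_*$ has demand $0$.

The plan with routes $(a_1),\dots,(a_n)$ and $(b_1,\dots,b_n,v_*)$ never fails. As $\delta\to0$, the ratio of $z(\bar x)$ to its total cost tends to $1+pn/(n+1)$. Both plans belong to $\mathcal X$ if $p=1-1/n$, and to $\mathcal X_{\rm CC}$ if $p=\epsilon$. The plan $\bar x$ is first-stage optimal by Lemma 4, and its routes fail at most once. Let $n\to\infty$. □

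To reach $2+\epsilon$, we use inner customers to fill the vehicle almost completely before it reaches the outer circle. The chance constraints must then force every vehicle to travel to that circle.

**Theorem 6.** *For every $t\in\{1,2,\dots\}\cup\{\infty\}$ and every $\epsilon\in(0,1)$,*
$$
\rho_{\rm CC}(t,\epsilon)=\min\{1+t\epsilon,\ 2+\epsilon\}.
$$
*This value is approached by Euclidean instances in which no demand exceeds $C$ and CC-VRPSD has a unique optimal solution.*

*Proof.* By Theorems 2 and 5 and monotonicity in $t$, it remains to prove the lower bound for finite $t\ge2$. Put $M_1=1$ and $M_2=t-1$. Choose $\alpha_1,\alpha_2\ge0$ with
$$
\frac{\alpha_1}{M_1}+\frac{\alpha_2}{M_2}=\epsilon,\qquad \alpha_1+\alpha_2=\min\{1,(t-1)\epsilon\}.\tag{1}
$$
If $(t-1)\epsilon\le1$, we can take $\alpha_1=0$. Otherwise a solution exists because $1/M_2<\epsilon<1/M_1$.

Fix $\eta\in(0,1)$ and a positive multiple $n$ of $t-1$. Set $k=n+1$ and $C=2n(n+1)$. Let $\bar x$ consist of $(v_*)$ and the *rows*
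$$
R_i=(a_i,v_{i,1},\dots,v_{i,n+1},b_i),\qquad i\in[n].
$$
Only the $a_i$ and $b_i$ are inner. We use the two-circle graph of $\bar x$ with the following scenarios, in which unspecified demands are zero.

- In scenario $s_0$, of probability $\eta$, every outer customer has demand $C/(n+1)$.
- For $h\in[2]$ and $g\in[M_h]$, scenario $s_{h,g}$ has probability $(1-\eta)\alpha_h/M_h$. In it, the rows with $i\equiv g\pmod{M_h}$ are *active*. In an active row, each $v_{i,j}$ has demand $CM_h/n$, and $a_i$ and $b_i$ each have demand $C(1-M_h/(2n))$.
- With the remaining probability, all demands are zero.

All demands are integers in $[0,C]$. A row fails exactly when it is active, which by (1) has probability $(1-\eta)\epsilon$. Thus $\bar x\in\mathcal X_{\rm CC}$.

We claim that a chance-feasible route has at most $n+1$ outer customers. A route with more fails in $s_0$, and it contains at least $n+1$ of the $v_{i,j}$. For each $h$, some residue class of rows therefore contains more than $n/M_h$ of these customers, so the route fails in some $s_{h,g}$. By (1), its failure probability is at least $\eta+(1-\eta)\epsilon>\epsilon$. This proves the claim.

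There are $n(n+1)+1$ outer customers, so all $n+1$ routes of a feasible plan must visit one. By Lemma 4, $\bar x$ is the unique optimal solution of CC-VRPSD.

An active row in $s_{h,g}$ has total demand $(M_h+2)C$, so it fails $M_h+1\le t$ times. In either direction, its accumulated demand is below $C$ before the first outer customer and above $(M_h+1)C$ after the last. All its failures therefore occur at outer customers. By (1),
$$
Q(\bar x)=n(1-\eta)\sum_{h\in[2]}\frac{\alpha_h}{M_h}(M_h+1)=n(1-\eta)\min\{t\epsilon,1+\epsilon\}.
$$

Now let $y$ consist of the *columns*
$$
(v_{1,j},\dots,v_{n,j},a_j,b_j),\quad j\in[n],\qquad\text{and}\qquad(v_{1,n+1},\dots,v_{n,n+1},v_*).
$$
In every scenario, the outer customers of a column have total demand at most $C$. The last column never fails. Column $j\le n$ fails only when row $j$ is active, and, in the displayed direction, only at inner customers. Hence $y\in\mathcal X_{\rm CC}$ and $z(y)\to n+1$ as $\delta\to0$. It follows that
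$$
\rho_{\rm CC}(t,\epsilon)\ge1+\frac{n}{n+1}(1-\eta)\min\{t\epsilon,1+\epsilon\}.
$$
Let $n\to\infty$ and $\eta\to0$. □

## 4. Bounds for independent demands

By Theorem 5, independence does not improve the worst case of the deterministic model. It does improve that of the chance-constraint model. In this section $\kappa=1/(6\sqrt3)$. Statements involving $O(\cdot)$ hold for all $\epsilon$ below an absolute constant, and the implied constants are also absolute.

**Theorem 7.** *For all $t$ and $\epsilon$, we have $\rho_{\rm ind}(t,\epsilon)\le(1+\epsilon)/(1-\epsilon)$. Moreover, uniformly for $2\le t\le\infty$,*
$$
\rho_{\rm ind}(t,\epsilon)=1+\epsilon+\kappa\epsilon^{3/2}+O(\epsilon^{5/3}).
$$

We first bound the probability that a route fails twice. We then charge the cost of these second failures to a competing plan.

As in the preprocessing of Ota & Fukasawa (2026), we begin by removing full loads. Let $m_i=F(d_i/C)$ and $X_i=d_i/C-m_i$. The $X_i$ are independent, lie in $[0,1]$, and vanish only when $d_i=0$. Consequently,
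$$F(d(U)/C)=F(X(U))+m(U)\qquad\text{for every }U\subseteq V_+.$$
Let $Q'$ denote the recourse cost for demands $X$ and capacity $1$. Every plan satisfies
$$
Q(x)=Q_0+Q'(x),\qquad\text{where } Q_0=\sum_{i\in V_+}w_i\,\mathsf E[m_i].\tag{2}
$$
Every chance-feasible route satisfies $\mathsf P(X(R)>1)\le\epsilon$.

Call customer $i$ *large* in an outcome if $X_i>1/2$, and let $p_i$ be the probability of this event. If a set $U$ contains a large customer with probability $\pi\le1/2$, then
$$
p(U)\le-\ln(1-\pi)\le2\pi.\tag{3}
$$

### 4.1. The probability of repeated failures

Fix a chance-feasible route $R$. Let $T=X(R)$, and let $N$ be the number of its large customers. Note that $N\ge2$ implies $T>1$. The first lemma uses the stopping argument of Hoffmann-Jørgensen (1974).

**Lemma 8.** *For every integer $j\ge0$, $\mathsf P(T>2j+1)\le\epsilon^{j+1}$. Hence*
$$
\mathsf E[F(T)]=\sum_{j\ge1}\mathsf P(T>j)\le\frac{2\epsilon}{1-\epsilon},\qquad\sum_{j\ge3}\mathsf P(T>j)\le\frac{2\epsilon^2}{1-\epsilon}.
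$$

*Proof.* Let $u\ge0$, and condition on the first customer at which the accumulated demand exceeds $u$. At that point it is at most $u+1$. For $T>u+2$, the remaining demand must exceed $1$, which by independence has probability at most $\epsilon$. Thus $\mathsf P(T>u+2)\le\epsilon\,\mathsf P(T>u)$, and the claims follow. □

We need the following case of the inequality of Finner (1992). Let $(\Omega_a)$ be finitely many finite measure spaces. Let $\mathcal J$ be a family of sets of indices, with positive weights satisfying $\sum_{J\ni a}\theta_J=1$ for every $a$. For $J\in\mathcal J$, let $A_J\subseteq\prod_{a\in J}\Omega_a$ be measurable. Writing $\mu$ for the product measures,
$$
\mu\{\omega:\omega_J\in A_J\text{ for all }J\in\mathcal J\}\le\prod_{J\in\mathcal J}\mu(A_J)^{\theta_J}.\tag{4}
$$

**Lemma 9.** $\mathsf P(T>2,\ N\le1)=O(\epsilon^{5/3})$.

*Proof.* By Lemma 8, it suffices to consider the event $E=\{2<T\le3,\ N\le1\}$. Call $X_i$ *coarse* if $X_i>1/100$, and put $Z_i=X_i\,\mathsf I(X_i\le1/100)$. For a colouring $\chi:R\to[12]$, let $E_\chi$ be the part of $E$ on which the $Z_i$ of each colour sum to at most $1/2$.

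Fix an outcome in $E$ and choose $\chi$ uniformly at random. Each colour sum has mean at most $1/4$ and variance at most $1/400$. By Chebyshev's inequality, the probability that some colour sum exceeds $1/2$ is at most $12/25$. Averaging over outcomes gives a colouring with $\mathsf P(E)\le2\mathsf P(E_\chi)$. We fix this colouring.

The *pieces* of an outcome in $E_\chi$ are its coarse values, of which there are at most $300$, and its twelve colour sums. They add up to $T$, none exceeds $1$, and at most one exceeds $1/2$. Let $H_0$ be an inclusion-maximal set of pieces that contains a largest piece and has sum at most $1$. The other pieces have sum greater than $1$ and are each at most $1/2$, so there are at least three of them. Split them into nonempty sets $H_1,H_2,H_3$. By the maximality of $H_0$, the pieces in $\bigcup_{a\in J}H_a$ have sum greater than $1$ for every $J$ in
$$
\mathcal J=\{\{0,1\},\{0,2\},\{0,3\},\{1,2,3\}\}.
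$$

The *type* of this partition records, for each $a$, the number $j_a$ of coarse values and the set $K_a$ of colours in $H_a$. There are $O(1)$ types, so it suffices to bound the probability that such a partition exists with one fixed type.

Define a measure space $\Omega_a$ as follows. A point consists of an ordered list of $j_a$ pairs $(i,u)$, with $i\in R$ and $u>1/100$, together with a vector $(\zeta_i)_{\chi(i)\in K_a}$. Each pair has weight $\mathsf P(X_i=u)$, the vector has the law of $(Z_i)_{\chi(i)\in K_a}$, and weights are multiplied. For $J\in\mathcal J$, let $A_J\subseteq\prod_{a\in J}\Omega_a$ consist of the points such that

- the customers named in the pairs are distinct, and
- the values $u$ of the pairs, together with the coordinates $\zeta_i$ of customers not named in these pairs, sum to more than $1$.

By independence, $\mu(A_J)$ is at most the sum, over ordered lists of $\sum_{a\in J}j_a$ distinct customers, of the probability that all listed customers are coarse and $T>1$. There are at most $100T$ coarse values in any outcome, so Lemma 8 gives
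$$
\mu(A_J)\le\mathsf E\bigl[(100T)^{300}\,\mathsf I(T>1)\bigr]\le\sum_{j\ge0}\bigl(100(2j+3)\bigr)^{300}\epsilon^{j+1}=O(\epsilon).
$$

Take a union bound over the distinct customers that supply the coarse pieces, and over their values. By independence, the probability of a partition of the fixed type is at most the measure of the points of $\prod_a\Omega_a$ whose named customers are all distinct and whose four sums exceed $1$ when the $\zeta_i$ of *all* named customers are omitted. Restoring the $\zeta_i$ of customers named outside $J$ only increases the sum for $J$. Each such point therefore projects into every $A_J$.

Apply (4) with weight $1/3$ on each $\{0,a\}$ and weight $2/3$ on $\{1,2,3\}$. The weights add up to $5/3$, which proves the lemma. □

The remaining double failures can be counted as triangles in a weighted graph. We use the familiar trace method for counting triangles (see Rivin (2002)), together with the skewness inequality of Wilkins (1944), whose short proof we include.

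**Lemma 10.** *Suppose that $p(R)\le\gamma<1$, and let $H\subseteq R$. Then*
$$
\mathsf P(T>2,\ N\ge2,\ \text{all large customers of $R$ lie in }H)\le\kappa\,|H|\Bigl(\frac{\epsilon}{1-\gamma}\Bigr)^{3/2}.
$$

*Proof.* We may assume that $h=|H|\ge2$. Put $D_l=X_l\,\mathsf I(X_l\le1/2)$ and
$$
e_i=\mathsf P\bigl(X_i>1/2,\ X_i+D(R\setminus\{i\})>1\bigr).
$$
Conditioning on $l$ not being large makes $D_l$ stochastically larger. Also, $\prod_{l\in R}(1-p_l)\ge1-\gamma$. Hence the event that $i$ is the only large customer and $T>1$ has probability at least $(1-\gamma)e_i$. The event that exactly $i$ and $j$ are large has probability at least $(1-\gamma)p_ip_j$. All these events are disjoint and imply $T>1$. With indices ranging over $H$, we obtain
$$
e:=\sum_ie_i+\sum_{i<j}p_ip_j\le\frac{\epsilon}{1-\gamma}.\tag{5}
$$

Suppose that exactly $i$ and $j$ are large and $T>2$. With $W=D(R\setminus\{i,j\})$, we have $X_i+W>1$ and $X_j+W>1$. Let $g_i(u)=\mathsf P(X_i>1/2,\ X_i+u>1)$. Then $g_i\le p_i$ and $\mathsf E[g_i(W)]\le e_i$. By independence and the Cauchy–Schwarz inequality, this case has probability at most
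$$\mathsf E[g_i(W)g_j(W)]\le\sqrt{p_ie_ip_je_j}.$$

Let $A$ be the symmetric matrix indexed by $\{0\}\cup H$ with zero diagonal, $A_{0i}=\sqrt{e_i}$ and $A_{ij}=\sqrt{p_ip_j}$. The probability in the statement is at most
$$
\sum_{i<j}\sqrt{p_ie_ip_je_j}+\sum_{i<j<l}p_ip_jp_l=\frac16\operatorname{tr}A^3.
$$
We have $\operatorname{tr}A=0$ and $\operatorname{tr}A^2=2e$, and we may assume $e>0$. The eigenvalues $\lambda_0,\dots,\lambda_h$ of $A/\sqrt{2e}$ have sum $0$ and sum of squares $1$.

Set $\beta=1/\sqrt{h(h+1)}$. Cauchy–Schwarz gives $\lambda_a^2\le h(1-\lambda_a^2)$, so $\lambda_a\le h\beta$. Therefore
$$
0\ge\sum_a(\lambda_a-h\beta)(\lambda_a+\beta)^2=\sum_a\lambda_a^3-(h-1)\beta.
$$
The quantity $((h-1)\beta/h)^2$ equals $1/24$, $1/27$ and $9/320$ for $h=2,3,4$, and is below $1/h^2\le1/25$ for $h\ge5$. Thus
$$\frac16\operatorname{tr}A^3\le\frac{h\,(2e)^{3/2}}{6\sqrt{24}}=\kappa he^{3/2},$$
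and (5) completes the proof. □

### 4.2. Comparing two plans

Consider a directed chance-feasible route, and let $\pi_i$ be the probability that some predecessor of $i$ is large. The first failure occurs at $i$ whenever $i$ is large, some predecessor is large, and the predecessors have total demand at most $1$. Hence
$$
\mathsf P(\text{the first failure occurs at }i)\ge p_i(\pi_i-\epsilon).\tag{6}
$$
The next lemma uses this to show that, up to a small error, a plan pays recourse for the large demands of all but one customer per route.

**Lemma 11.** *For every $y\in\mathcal X_{\rm CC}$ there is a set $\Lambda\subseteq V_+$ with*
$$
w(\Lambda)\le c^Ty\qquad\text{and}\qquad2\epsilon\sum_{i\notin\Lambda}w_ip_i\le Q'(y)+12\epsilon^2c^Ty.
$$

*Proof.* Assume $\epsilon\le1/6$, the only case that we use. Give each route $R$ of $y$ its better direction, and put in $\Lambda$ its last customer with $\pi_i<3\epsilon$. Such a customer exists, since the first customer has $\pi_i=0$. The first inequality follows from $w_i\le c(R)$.

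By (3), the customers preceding the chosen one have $\sum p_i\le6\epsilon$. They contribute at most $12\epsilon^2c(R)$ to the left side of the second inequality. By (6), each later customer $i$ is the site of the first failure with probability at least $2\epsilon p_i$. The later customers therefore contribute at most $Q'(R)$. □

As its proof indicates, Lemma 11 is asserted only for $\epsilon\le1/6$. We now bound the recourse cost of any chance-feasible route by the two quantities that it controls.

**Lemma 12.** *For every chance-feasible route $R$ and every $\Lambda\subseteq V_+$,*
$$
Q'(R)\le\bigl(\epsilon+O(\epsilon^{5/3})\bigr)c(R)+\bigl(\kappa\epsilon^{3/2}+O(\epsilon^{7/4})\bigr)w(R\cap\Lambda)+2\epsilon\sum_{i\in R\setminus\Lambda}w_ip_i.
$$

*Proof.* Scale the costs so that $c(R)=1$. Put $\gamma=\epsilon^{1/4}$ and $B=\{i\in R:w_i<1-\gamma\}$. Let $q_i$ be the probability that the first failure occurs at $i$, averaged over the two directions. Then $q(R)\le\epsilon$. Every later failure costs at most $1$, so Lemmas 8 and 9 give
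$$
\begin{aligned}
Q'(R)&\le\sum_{i\in R}q_iw_i+\sum_{j\ge2}\mathsf P(T>j)\\
&\le\epsilon-\gamma\,q(B)+\mathsf P(T>2,\ N\ge2)+O(\epsilon^{5/3}).
\end{aligned}\tag{7}
$$
Since $T>2$ implies $T-X_i>1$, independence gives
$$
\mathsf P(T>2,\ i\text{ is large})\le\epsilon p_i.\tag{8}
$$

Let $\pi$ be the minimum, over $i\in R$, of the probability that $R\setminus\{i\}$ contains a large customer, and let $i^*$ attain it. Suppose first that $\pi<4\epsilon/\gamma$. If $N\ge2$, some customer other than $i^*$ is large. By (8) and (3),
$$\mathsf P(T>2,\ N\ge2)\le\epsilon\,p(R\setminus\{i^*\})\le2\epsilon\pi=O(\epsilon^{7/4}),$$
and the lemma follows from (7).

Suppose now that $\pi\ge4\epsilon/\gamma$. For every $i\in R$ we have $p_i\pi\le\mathsf P(N\ge2)\le\epsilon$, so $p_i\le\gamma/4$. We claim that $p(R)\le\gamma$. Otherwise, we could greedily form two disjoint subsets of $R$, each with $p$-sum in $[\gamma/4,\gamma/2]$. Each would contain a large customer with probability at least $1-\exp(-\gamma/4)\ge\gamma/8$. This would give $\epsilon\ge\gamma^2/64=\sqrt\epsilon/64$, which is false for small $\epsilon$.

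We cover the event $\{T>2,\ N\ge2\}$ by three cases.

- *Some customer of $B$ is large.* Averaging (6) over the two directions gives $q_i\ge p_i(\pi/2-\epsilon)$, and hence $\gamma q_i\ge\epsilon p_i$. By (8), this case has probability at most $\gamma\,q(B)$.
- *Some customer of $R\setminus(B\cup\Lambda)$ is large.* These customers have $w_i\ge1-\gamma\ge1/2$. By (8), this case has probability at most $2\epsilon\sum_{i\in R\setminus\Lambda}w_ip_i$.
- *All large customers lie in $H=(R\cap\Lambda)\setminus B$.* Here $|H|\le w(R\cap\Lambda)/(1-\gamma)$. By Lemma 10, this case has probability at most $\kappa\epsilon^{3/2}(1-\gamma)^{-5/2}w(R\cap\Lambda)$.

Substituting the three bounds into (7) proves the lemma. □

*Proof of Theorem 7.* Let $\bar x$ minimize $c^Tx$ over $\mathcal X_{\rm CC}$, and let $y\in\mathcal X_{\rm CC}$. By (2) and Lemma 8,
$$
z(\bar x)\le\frac{1+\epsilon}{1-\epsilon}\,c^T\bar x+Q_0\le\frac{1+\epsilon}{1-\epsilon}\,z(y).
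$$

For small $\epsilon$, take $\Lambda$ from Lemma 11 and sum Lemma 12 over the routes of $\bar x$. Since $c^T\bar x\le c^Ty$, we get
$$
Q'(\bar x)\le\bigl(\epsilon+\kappa\epsilon^{3/2}+O(\epsilon^{5/3})\bigr)c^Ty+Q'(y).
$$
Together with (2), this proves the upper bound in the expansion.

For the lower bound, let $n=\lceil\epsilon^{-1/4}\rceil$ and $k=C=2n+2$. Choose $p\in(0,1)$ with $3p^2-2p^3=\epsilon$, so that $p\ge\sqrt{\epsilon/3}$. Use the two-circle graph of the following plan $\bar x$, in which all customers are outer and all demands are independent.

- There are $n$ routes $(a_i,a_i',b_i)$. Each of their customers has nonzero demand with probability $p$. The nonzero values are $C$, $C$ and $1$, respectively.
- There are $n+2$ routes $(u_j,b_j')$. Customer $u_j$ has demand $C$ with probability $\epsilon$ and $0$ otherwise. Customer $b_j'$ always has demand $1$.

Each route fails with probability exactly $\epsilon$, and at most twice. A route of the first kind fails twice with probability $p^3$, and a route of the second kind never does. Thus $Q(\bar x)=k\epsilon+np^3$, and $\bar x$ is optimal for CC-VRPSD by Lemma 4.

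Let $y$ serve each $a_i$ and each $a_i'$ alone, all the $b_i$ and $b_j'$ on one route, and all the $u_j$ on another. Only the last route can fail. Its expected number of failures is at most $\binom{n+2}{2}\epsilon^2=O(\epsilon^{3/2})$, so $y\in\mathcal X_{\rm CC}$ for small $\epsilon$. Letting $\delta\to0$, we obtain
$$
\rho_{\rm ind}(2,\epsilon)\ge\frac{k(1+\epsilon)+np^3}{k+\binom{n+2}{2}\epsilon^2}\ge1+\epsilon+\frac12\Bigl(\frac\epsilon3\Bigr)^{3/2}-O(\epsilon^{7/4}).
$$
Since $\frac12\cdot3^{-3/2}=\kappa$ and $\rho_{\rm ind}$ is nondecreasing in $t$, the proof is complete. □

## 5. Conclusion

For metric costs, a fixed number of routes and detour-to-depot recourse, the loss from ignoring recourse stays bounded however often a route can fail. The worst-case ratio is exactly $2$ under expected capacity constraints and exactly $\min\{1+t\epsilon,2+\epsilon\}$ under chance constraints.

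The effect of a small tolerance depends on the correlation between demands. With arbitrary correlations and no limit on failures, the combined model can save a factor of more than two for every $\epsilon$. With independent demands, the worst-case ratio is $1+\epsilon+\epsilon^{3/2}/(6\sqrt3)+O(\epsilon^{5/3})$.

Our constant in this error term is very large, so at practical tolerances one should use the explicit bound $(1+\epsilon)/(1-\epsilon)$ together with Theorem 2. The exact value of $\rho_{\rm ind}(t,\epsilon)$ for fixed $\epsilon$ and $t\ge2$ remains open.
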